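# The Travelling Agent Problem with a Fixed Number of Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent tries a task at n sites, one after another, until it succeeds, and then returns home. Successes are independent. The sites form m subnetworks, and the latency between two sites depends only on their subnetworks. Moizumi and Cybenko minimized the expected time by a dynamic program whose worst-case size is of order $n^m$. For fixed $m\ge2$ we find an optimal tour with $O(n^{m-1}\log n)$ arithmetic operations. We assume a strengthened triangle inequality, which holds in the setting of their proof. For two subnetworks this replaces a quadratic bound by the cost of sorting. For every fixed $m\ge3$ we show that the exponent $m-1$ cannot be lowered on a word RAM unless the Strong Exponential Time Hypothesis fails. The upper bound also holds on a word RAM when the data have logarithmic length and an inverse polynomial error is allowed, and the lower bound covers that task.

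## 1 Introduction

Imagine a collector hunting for one rare book in the second-hand shops of a few towns. Each shop has a known chance of owning a copy and takes a known time to search. Shops in one town are a short walk apart, while changing towns means a train ride. The collector would like to try the promising shops first, but they are not all in the same town. How quickly can the best route be computed?

Moizumi and Cybenko [MC] posed this question for mobile software agents, with servers as shops and subnetworks as towns. Their main theorem (Theorem 6 of the 1998 manuscript) treats two subnetworks of sizes $n_1,n_2$ in time
$$O(n_1\log n_1+n_2\log n_2+(n_1+1)(n_2+1)).$$
They also state an extension to m subnetworks with $\prod_a(n_a+1)$ states. We know of no later improvement of either bound.

Later work on general graphs includes heuristic and exact search methods [MM, LCZCR]. The closest deterministic problem is scheduling m job families with setup times to minimize weighted completion time. It has dynamic programs of the same kind [MP], with running time $O(m^2n^m)$ [G]. García, Jodrá and Tejel [GJT] used Monge matrices to remove a factor n from the dynamic program for the travelling repairman on a line. We also use a Monge inequality, although here it is available only for some of the transitions.

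The problem is the following.

> **The Travelling Agent Problem (TAP)** – An attempt at site s takes time $t_s\ge0$ and succeeds with probability $p_s$, independently of other sites. A tour is an ordering of the n sites. The agent leaves home, follows the tour until it succeeds or runs out of sites, and returns home. Find a tour of least expected time, counting attempts and latencies.

Three comments describe our results.

- Theorem 1 lowers the worst-case bound from $n^m$ to $n^{m-1}\log n$, under Assumption 1 below. The states in [MC] are the points of an m-dimensional grid. Ours are, in effect, its lines.
- Theorem 2 shows that the new exponent is the right one for each $m\ge3$, assuming the Strong Exponential Time Hypothesis (SETH).
- Throughout, m is fixed and constants may depend on it. As in [MC], the exact algorithm is measured in arithmetic operations. We also give a version that uses only short numbers, so that the two theorems can be compared in one model.

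Section 2 gives the algorithm, Section 3 the lower bound, and Section 4 a summary.

## 2 The Multiple Subnetwork Case

**Assumption 1** *The sites form nonempty subnetworks $S_1,\dots,S_m$ of sizes $n_1,\dots,n_m$, and $0<p_s\le1$. The latency from a site of $S_a$ to another site of $S_b$ is $L_{ab}\ge0$. Index 0 denotes home, with $L_{00}=0$. For all $a,b\in\{0,\dots,m\}$ and $c\in\{1,\dots,m\}$,*
$$L_{ab}+L_{cc}\le L_{ac}+L_{cb}.\tag{1}$$

Thus a detour through $S_c$ costs at least one hop inside $S_c$. Symmetry is not required. Section 2.3 compares this with the assumption in [MC].

**Theorem 1** *Fix $m\ge2$ and suppose Assumption 1 holds.*

*(a) An optimal tour can be computed with $O(n^{m-1}\log n)$ arithmetic operations and comparisons.*

*(b) Fix C. If the data are rationals of at most $C\log n$ bits, a tour within additive error $n^{-C}$ of the optimum can be computed in time $O(n^{m-1}\log n)$ on a word RAM.*

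**Outline of the proof –** Assertion 1 recovers the ratio order inside each subnetwork. Assertion 2 restricts the places where an optimal tour can change subnetworks. Assertion 3 shows that we may forget how many sites of the current subnetwork have been visited. These facts give a dynamic program with $O(n^{m-1})$ states (Assertion 4), which can be evaluated in logarithmic time per state (Assertion 5).

### 2.1 The Structure of Optimal Tours

**Proof –** For $s\in S_a$ put $q_s=1-p_s$ and $\tau_s=t_s+L_{aa}$, and call $r_s=\tau_s/p_s$ the *ratio* of s. For $a\ge0$ and $b\ge1$ put
$$d_{ab}=L_{ab}+L_{b0}-L_{a0}-L_{bb}.$$
Then $d_{aa}=0$, and (1) gives $d_{ab}\ge0$ and $d_{ab}\le d_{ac}+d_{cb}$.

Consider a tour $s_1,\dots,s_n$, with $s_j\in S_{a_j}$ and $a_0=0$. If the agent stops after k sites, its total time telescopes to $\sum_{j\le k}(d_{a_{j-1}a_j}+\tau_{s_j})$. The expected time is therefore
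$$\sum_{j=1}^n\Big(\prod_{i<j}q_{s_i}\Big)\big(d_{a_{j-1}a_j}+\tau_{s_j}\big).\tag{2}$$

Until the last part of the proof, assume that all $q_s>0$ and that the ratios are distinct. Write the ratios in $S_a$ as $r_{a,1}<\dots<r_{a,n_a}$, with $r_{a,0}=-\infty$ and $r_{a,n_a+1}=+\infty$.

A *walk* is a sequence of moves to other subnetworks and of visits to sites of the current subnetwork, with no site visited twice. A visit to s acts on the remaining cost by $v\mapsto\tau_s+q_sv$. A move from a to b acts by $v\mapsto d_{ab}+v$. A walk X thus defines an increasing map $X(v)=\tau_X+q_Xv$. Concatenation is composition, and the cost of X is $X(0)$. Merging consecutive moves and deleting final moves never increases cost. Hence an optimal tour is also optimal among all walks from home that visit every site.

If X contains a visit, its *index* is its fixed point $\rho(X)=\tau_X/(1-q_X)\ge0$. We use the classical interchange identity for composite sites (see [MS, MC]):
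$$XY(v)-YX(v)=(1-q_X)(1-q_Y)\big(\rho(X)-\rho(Y)\big).\tag{3}$$

Fix a. An *excursion* is a nonempty part of a walk lying between two successive visits to $S_a$. A *loop* is an excursion or a single visit to $S_a$. A tour consists of a *head* before its first visit to $S_a$, a sequence of loops, and a *tail*. Any permutation of the loops gives another walk, so (3) proves the following.

**Assertion 1 –** *For each a, the loops of an optimal tour have nondecreasing indices. In particular, the sites of $S_a$ are visited in increasing order of ratio.*

An *absence* from $S_a$ is an excursion, the head or the tail. For this purpose give the head index $-\infty$ and the tail index $+\infty$. A *label* is an integer $\theta$ with $0\le\theta<m(n+1)$. Let $x_a(\theta)$ count the sites of $S_a$ among the $\lfloor\theta/m\rfloor$ sites of smallest ratio in the whole instance.

**Assertion 2 –** *The absences of an optimal tour can be labelled so that:*

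*(i) an absence from $S_a$ with label $\theta$ is preceded by exactly $x_a(\theta)$ visits to $S_a$;*

*(ii) if a move from $S_a$ to $S_b$ ends an absence from $S_b$ with label u and begins an absence from $S_a$ with label w, then*
$$u<w\qquad\text{and}\qquad r_{b,x_b(u)}+d_{ab}\le r_{a,x_a(w)+1}.\tag{4}$$

Let Z be such a move, G the absence it ends, and H the absence it begins. We claim that
$$\rho(G)+d_{ab}\le\rho(H).\tag{5}$$
This is trivial if G is a head or H is a tail. Otherwise $G=XZ$ and $H=ZY$, where both X and Y lead from $S_b$ to $S_a$. The part $XZY$ of the tour may be replaced by $YZX$. These two maps have the same slope, so optimality gives $XZY(v)\le YZX(v)$ for all v. Applying Z and using (3), we get $\rho(ZX)\le\rho(ZY)$. Since Z carries the fixed point of $XZ$ to that of $ZX$, we have $\rho(ZX)=\rho(G)+d_{ab}$. This proves (5).

List all visits and all absences by increasing index, breaking ties by starting position in the tour. By Assertion 1, those belonging to any one subnetwork are listed in tour order. So at most m absences are preceded in the list by exactly j visits. Label them $mj,mj+1,\dots$ in list order. Then (i) holds. By (5), and because G starts before H, we have $u<w$. Assertion 1 also gives $r_{b,x_b(u)}\le\rho(G)$ and $\rho(H)\le r_{a,x_a(w)+1}$, which completes (4).

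Let $A_{a,x}$ be the walk that visits the first x sites of $S_a$ in ratio order.

**Assertion 3 –** *Let $T_1T_2$ be an optimal tour, where $T_1$ ends with the x-th visit to $S_a$. Let U consist of all of $S_a$ and the sites of $T_2$. Then $Y_0=A_{a,x}T_2$ is a cheapest walk that starts in $S_a$ and visits exactly U.*

Let Y be any such walk. After merging moves and sorting its loops at $S_a$, we may assume that it consists of loops in index order followed by a tail of some cost v. For a collection K of loops put
$$F_K(z)=\prod_{X\in K,\ \rho(X)\le z}q_X,\qquad Q_K=\prod_{X\in K}q_X.$$
Write $F_Y,Q_Y$ for the loops of Y. If $\Theta$ exceeds all loop indices under consideration, summation by parts gives
$$Y(0)=\int_0^\Theta F_Y(z)\,dz+Q_Y(v-\Theta).$$

Now let K be the set of excursions from $S_a$ in $T_1$. Insert them among the loops of Y in index order, and call the result $Y^+$. Applying the last formula to $Y^+$ and to Y gives
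$$Y^+(0)=Q_K\,Y(0)+\int_0^\Theta\big(F_K(z)-Q_K\big)F_Y(z)\,dz.\tag{6}$$

The factor $F_K(z)-Q_K$ is nonnegative, and it is positive only when some excursion in K has index above z. By Assertion 1, every excursion of $Y_0$ then has index above z. For such z, only visits to $S_a$ contribute to $F_{Y_0}(z)$. These visits are also loops of Y, so $F_Y(z)\le F_{Y_0}(z)$. Hence (6) gives
$$Y^+(0)-Y_0^+(0)\le Q_K\big(Y(0)-Y_0(0)\big).$$
The head of the optimal tour followed by $Y_0^+$ has optimal cost. The same head followed by $Y^+$ visits every site. The left side is therefore nonnegative, and so $Y(0)\ge Y_0(0)$.

### 2.2 The Algorithm

A *state* $\sigma=(a,(\theta_b)_{b\ne a})$ consists of a subnetwork and one label for each other subnetwork. Let $U(\sigma)$ contain all of $S_a$ and, for each $b\ne a$, all but the first $x_b(\theta_b)$ sites of $S_b$.

For each state we compute a value $W(\sigma)$. If it is finite, we also store an integer $e(\sigma)$ and a pointer describing a walk of cost $W(\sigma)$. This walk starts in $S_a$, begins with $A_{a,e(\sigma)}$, and visits exactly $U(\sigma)$, taking each subnetwork in ratio order.

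States are processed in decreasing order of their label sums. If $U(\sigma)=S_a$, store $A_{a,n_a}$ and $e(\sigma)=n_a$. Otherwise consider each $b\ne a$ and each label w. Put
$$u=\theta_b,\qquad y=x_b(u),\qquad x=x_a(w).$$
Let $\sigma'$ be the state at b obtained from $\sigma$ by deleting $\theta_b$ and setting $\theta_a=w$. Call $(b,w)$ *admissible* if (4) holds, $W(\sigma')<\infty$, and $y\le e(\sigma')$. Note that $u<w$ means $\sigma'$ has already been processed.

For an admissible pair, the walk of $\sigma'$ has the form $A_{b,y}Y$. Follow $A_{a,x}$, move to $S_b$, and follow Y. This visits exactly $U(\sigma)$, at cost
$$M(u,w)=A_{a,x}\Big(d_{ab}+A_{b,y}^{-1}\big(W(\sigma')\big)\Big).\tag{7}$$
Store the cheapest candidate, breaking ties in favour of larger w, and set $e(\sigma)=x$. If no pair is admissible, set $W(\sigma)=\infty$.

**Assertion 4 –** *The optimal cost is the minimum of $d_{0a}+W(\sigma)$ over the states $\sigma=(a,\cdot)$ for which $U(\sigma)$ contains all sites.*

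Every finite value in this minimum is the cost of a walk, so it is at least the optimum.

Conversely, label an optimal tour by Assertion 2. A *stay* is a maximal sequence of consecutive visits to one subnetwork. Each stay determines a state $\sigma$, through the labels of the absences then in progress. Suppose the stay ends with the x-th visit to $S_a$, and let $T_2$ be the rest of the tour. We show by backward induction that
$$W(\sigma)=A_{a,x}T_2(0)\qquad\text{and}\qquad e(\sigma)\ge x.$$

This is clear for the last stay. For an earlier stay, let $S_b$ be the next subnetwork and w the label of the next absence from $S_a$. By Assertion 2 and the induction hypothesis, $(b,w)$ is admissible and has cost $A_{a,x}T_2(0)$. By Assertion 3, no candidate is cheaper. The tie rule then selects a label at least w, so $e(\sigma)\ge x$. The first stay now gives the assertion. An optimal tour is recovered by following pointers and merging moves.

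**Assertion 5 –** *All states can be processed with $O(n^{m-1}\log n)$ operations.*

Precompute the maps $A_{a,x}$, so that (7) takes constant time. Fix a, b and the labels of the other $m-2$ subnetworks. Then $M(u,w)$ is a matrix with $O(n)$ rows u and $O(n)$ columns w. There are $O(n^{m-2})$ such matrices.

The rows of each matrix are needed in decreasing order. The admissible rows of column w form an initial segment, which is found by binary search once the state of that column is known. We *activate* the column when its largest admissible row is reached. An active column is admissible in every remaining row.

Take active columns $w<w'$, with $x=x_a(w)\le x'=x_a(w')$. Let $Q_{b,y}$ be the slope of $A_{b,y}$. We claim that, on the remaining rows,
$$Q_{b,y}\big(M(u,w')-M(u,w)\big)\quad\text{is nonincreasing in }y=x_b(u).\tag{8}$$

When $y-1$ increases to y, the slope of $A_{b,\cdot}$ falls by some $\beta>0$ and its constant term rises by $\beta r_{b,y}$. By (7), the expression in (8) changes by
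$$-\beta\big(A_{a,x'}(z)-A_{a,x}(z)\big),\qquad z=d_{ab}+r_{b,y}.$$
By (4), $z\le r_{a,x+1}$. A visit of ratio at least z maps $[z,\infty)$ into itself, so $A_{a,x'}(z)\ge A_{a,x}(z)$. This proves (8). Thus, if the larger column is preferred in one remaining row, it is preferred in all larger remaining rows.

We now use the folklore structure known as a Li Chao tree. Take a balanced search tree on the rows, each node holding at most one column. To insert an activated column, start at the root and proceed as follows.

- If the node's row has already been passed, go left.
- Otherwise, if the node is empty, store the column there.
- Otherwise keep the column preferred in that row. Send the loser right if it is the larger column and left if it is the smaller.

A column that leaves the tree is discarded. By (8), the best active column for a remaining row never leaves the search path of that row. An insertion or a row minimum therefore costs $O(\log n)$, and each matrix costs $O(n\log n)$. This proves Assertion 5.

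It remains to allow $p_s=1$ and equal ratios, and to prove (b). Fix a ratio order, breaking ties arbitrarily. Call a tour *sorted* if it follows this order within each subnetwork. Replace $p_s$ by $(1-\epsilon)p_s$ and the j-th ratio r by $r+j\epsilon$. Assertion 1 applies to this instance. Letting $\epsilon\to0$ shows that some sorted tour is optimal in the original instance.

In a sorted tour, let $x_c$ denote the current number of visits to $S_c$. The x-th visit to $S_a$ and a move from a to b contribute, respectively,
$$r_{a,x}(Q_{a,x-1}-Q_{a,x})\prod_{c\ne a}Q_{c,x_c}\qquad\text{and}\qquad d_{ab}\prod_cQ_{c,x_c}.\tag{9}$$
Every candidate value at a state, multiplied by $\prod_{b\ne a}Q_{b,x_b(\theta_b)}$, is a sum of $O(n)$ such terms.

Starting again from the original data, replace $Q_{a,x}$ by
$$(1-\epsilon)Q_{a,x}+\epsilon\big(1-x/(n+1)\big),$$
and the j-th ratio r by $r+j\epsilon$. The new sequences start at 1, are positive, and strictly decrease. They therefore define an instance of (2) of the kind treated above, with the same sorted tours.

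For (a), treat $\epsilon$ as a positive infinitesimal. By (9), all values are quotients of polynomials in $\epsilon$ of bounded degree, so the overhead is constant. The output is optimal for all small $\epsilon>0$, and hence for $\epsilon=0$.

For (b), take $\epsilon=n^{-C'}$ with $C'$ a large integer. Before perturbing, round the ratios and the $d_{ab}$ up to multiples of $\epsilon$. This preserves the triangle inequality for d. Compute the $Q_{a,x}$ successively, rounding down to multiples of $\epsilon$. By (9), the cost of every sorted tour changes by at most $n^{-C}/2$, and every number used has $O(\log n)$ bits. Solving the new instance exactly proves (b). Q.E.D.

### 2.3 Discussion

For $m=2$ the bound is $O(n\log n)$. By Assertion 1, an optimal tour sorts the ratios of the larger subnetwork. Any algorithm that determines its output by comparisons therefore needs $\Omega(n\log n)$ of them.

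In [MC], latencies are symmetric and $L_{0a},L_{12}\ge L_{aa}$. Step 1 of the proof there also uses $L_{01}=L_{02}$. These conditions together imply (1).

Some condition on the home latencies is needed for the ratio order, on which both algorithms depend. Take symmetric latencies $L_{11}=L_{22}=L_{12}=L_{01}=1$ and $L_{02}=2$. Let $S_1=\{\alpha,\beta\}$ and $S_2=\{\gamma\}$, with $(t,p)$ equal to $(0,0.01)$, $(9,0.5)$ and $(0,0.9)$ respectively. Then $r_\beta<r_\alpha$. However, the tour $\alpha,\gamma,\beta$ costs 4.871, while every tour with $\beta$ before $\alpha$ costs at least 4.95.

## 3 A Lower Bound for Three or More Subnetworks

SETH [IP] states that for every $\delta>0$ there is a q such that q-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 2** *Assume SETH and fix $m\ge3$. There is a constant C such that, for every $\delta>0$, no word RAM algorithm performs the task of Theorem 1(b) in time $O(n^{m-1-\delta})$. In particular, none finds an optimal tour in that time. This holds even when latencies are symmetric and vanish within each subnetwork.*

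**Proof –** There are four steps. The first introduces programs with $k=m-1$ registers. The second expresses satisfiability by such a program. The third builds TAP instances in which a good tour amounts to a set of binary choices. The fourth makes these choices simulate the program. Throughout, $z^+=\max(z,0)$.

**Step 1 –** A *program* has registers $x_1,\dots,x_k\in\{0,\dots,R\}$ and a list of instructions of four types:

- (I1) pay $g(x_i)$;
- (I2) pay $-g(x_i)h(x_j)$;
- (I3) pay $\min(g(x_i),h(x_j))$;
- (I4) replace $x_i$ by any value $x_i'$ and pay $-(x_i+x_i')^2$.

The functions are integer tables with entries polynomially bounded in R. In (I2) and (I3) we require $i\ne j$, and g and h must be nondecreasing with $g(0)=h(0)=0$. An *execution* chooses the initial values and the replacements. Its cost is the total paid.

For any table h and any $c\ge1$, we can pay $1[x_i\ge c]\,h(x_j)$ with three instructions. Write $h=h(0)+h_1-h_2$, where $h_1,h_2$ are nondecreasing and vanish at 0. Use (I1) for $h(0)$ and (I2) for $h_2$. For $h_1$, use (I3) with $g=h_1(R)\,1[\,\cdot\ge c]$. Consequently, if g is a step function with J jumps, we can pay $g(x_i)h(x_j)$ with $O(J+1)$ instructions.

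**Step 2 –** Take a q-CNF formula on $\nu$ variables. As in [W], split the variables into k groups of nearly equal size. Put $B=2^{\lceil\nu/k\rceil}$. We shall store one partial assignment in each register. The difficulty is that no register is left over to point to a group that satisfies the current clause. We keep this pointer in $x_1$, and move it using the periodicity of the Fibonacci or "cat" map (see [DF]).

Let $N=F_{2\ell}$ and $\gamma=F_{2\ell-1}$ be Fibonacci numbers, and write $\bar x=x\bmod N$. Since $\gamma/N$ tends to an irrational number, we can choose $N=O(B)$, with $N\ge B$, so that the sets
$$I_z=\{(z-1)\gamma+j\bmod N:\ 0\le j<B\},\qquad z=1,\dots,k,$$
are disjoint. The binary digits of $\bar x_i\bmod B$ encode an assignment to group i.

Let x be one of $x_1,x_2$ and let y be the other. A *shear* of x replaces x by $x'$. Its *error* is $e=x'-x-\bar y$. Its *penalty* is

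- $e^2$ for a strict shear;
- $e(e-1)$ for an upward shear;
- $(e-N)(e-N+1)$ for a downward shear.

Each penalty is a nonnegative integer. Up to terms in one variable, it equals
$$-(x+x')^2+2N(x'-x)\lfloor y/N\rfloor-2(x'y-xy).\tag{10}$$
We pay the one-variable terms by (I1) and the first term of (10) by (I4). By Step 1, the second term takes $O(R/N)$ instructions, placed before and after the replacement.

We omit the last term of (10). Over all shears these omitted terms telescope. To make up for them we pay $-2x_1x_2$ at the end of the program and $(2R^2+1)\,1[x_2\ne0]$ at the start. The total of these payments is then the sum of the shear penalties plus the initial value of
$$(2R^2+1)\,1[x_2\ne0]-2x_1x_2.$$
This is zero if $x_2$ starts at 0, and positive otherwise.

A *sweep* consists of $\ell$ repetitions of a shear of $x_2$ followed by a shear of $x_1$. With zero errors, it acts on $(x_1,x_2)$ modulo N by
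$$\begin{pmatrix}2&1\\1&1\end{pmatrix}^{\ell}=\begin{pmatrix}F_{2\ell+1}&F_{2\ell}\\F_{2\ell}&F_{2\ell-1}\end{pmatrix}\equiv\gamma I.$$
Taking determinants gives $\gamma^2\equiv1\pmod N$.

An upward or downward *nudge* consists of two sweeps. The last shear of the first sweep is upward or downward, and all the others are strict. At zero penalty, a nudge preserves $\bar x_2$. It offers the choice of preserving $\bar x_1$ or changing it by $+\gamma$ (upward) or $-\gamma$ (downward).

The program begins with one sweep of upward shears. Starting from $x_2=0$, this can reach any pair of residues at zero penalty. Indeed, the final $x_2$ is congruent to $\sum_{j<2\ell}e_jF_{2\ell-j}$ with $e_j\in\{0,1\}$, and every integer in $[0,N)$ is such a sum. The initial $x_1$ enters the final $x_1$ with the invertible coefficient $\gamma$.

Next the program pays $1[\bar x_1\notin I_1]$. Then, for each clause, it does the following.

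1. Perform $k-1$ upward nudges.
2. For each z, pay 1 if $\bar x_1\in I_z$ and the assignment in $x_z$ makes no literal of the clause true.
3. Perform $k-1$ downward nudges, and pay $1[\bar x_1\notin I_1]$.

Item 2 is available by Step 1. At zero penalty, item 1 moves $\bar x_1$ into a freely chosen $I_z$, and leaves it unchanged if $z=1$. Since the $I_z$ are disjoint, item 3 must restore the previous residue. An execution of cost zero therefore exhibits one assignment that satisfies every clause.

Conversely, a satisfying assignment gives an execution of cost zero, provided the registers are large enough. A shear with zero penalty adds between 0 and $2N$ to a register, so it suffices to take $R=2N(1+\text{number of shears})$.

All costs are nonnegative integers, and the minimum is zero exactly when the formula is satisfiable. There are $\mathrm{poly}(\nu)$ instructions, and $R=2^{\nu/k}\mathrm{poly}(\nu)$. For large $\nu$ there are at most R instructions. From now on, "polynomial" means polynomial in R with degree independent of q, and error terms $O(\cdot)$ may hide polynomial factors.

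**Step 3 –** Subnetwork $S_i$ represents register i, and $S_m$ is a *hub*. Place the hub and home at the centre of a star, and $S_1,\dots,S_k$ at its leaves, at distance $\lambda$ from the centre. Latencies are distances in this star. Assumption 1 holds, $d_{am}=0$, and $d_{ab}=2\lambda$ for $b\le k$ and $a\ne b$.

Each site will have a weight $w_s>0$ and a ratio $r_s\ge0$. Set
$$p_s=\eta w_s,\qquad t_s=\eta w_sr_s,\qquad 2\lambda=\eta^2\kappa.$$
Call a stay in one of $S_1,\dots,S_k$ a *block*. Expand (2) in $\eta$ and use $-r'=(r-r')^+-\max(r,r')$. The cost of a tour becomes a constant plus $\eta^2E+O(\eta^3)$, where
$$E=\kappa\cdot(\text{number of blocks})+\sum_{s\text{ before }s'}w_sw_{s'}(r_s-r_{s'})^+.\tag{11}$$

We use three kinds of sites, arranged in rounds $1,\dots,T$.

- *Separators.* For $1\le t<T$, the hub has a site of weight $\Lambda$ and ratio t. It marks boundary t, between rounds t and $t+1$.
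- *Fixed sites.* A fixed site of round t is given by a positive vector $\mathbf b=(b_1,b_2)$ with slope $b_2/b_1\in[1,k+1]$. Its weight is $b_1+b_2$ and its ratio is $t-1+b_2/(b_1+b_2)$. Each register has one fixed site per round. The hub may have any number.
- *Tokens.* A token belongs to a register and a boundary t. It has a weight w and a *price* $\pi$ of either sign. Its ratio is $t+\pi/(\Lambda w)$.

The prices, the weights of fixed sites and tokens, and the reciprocals of these weights will all be polynomially bounded, independently of $\kappa$ and $\Lambda$.

Call a tour *regular* if the separators are in order, each fixed site lies in its round, each token lies in a round adjacent to its boundary, and each register has one block per round. A token is *early* if it precedes its separator. The pair formed by a token and its separator contributes $\pi^+$ to (11) if the token is early, and $(-\pi)^+$ otherwise. The difference is $\pi$.

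Every regular tour has $E\le\kappa kT+P$, for a polynomial P independent of $\kappa$ and $\Lambda$. Take $\kappa=P+1$, and then take $\Lambda$ polynomially large. A violation of one of the first three conditions puts a site on the wrong side of a separator whose ratio differs from its own by at least $1/(k+2)$. For large $\Lambda$ this alone costs more than $\kappa kT+P+1$. If those three conditions hold, there are at least $kT$ blocks, and an extra block costs $\kappa$. Hence every tour whose value E exceeds the minimum by less than 1 is regular.

In a regular tour, round the token ratios to integers in all pairs that involve no separator. This changes E by $O(1/\Lambda)$. Pairs from different rounds now contribute nothing. Represent an early token by the vector $(0,w)$ and any other token by $(w,0)$. Within a round, a site $\mathbf b$ preceding a site $\mathbf c$ contributes
$$(b_2c_1-b_1c_2)^+=b_2c_1-\mu(\mathbf b,\mathbf c),\qquad\text{where }\ \mu(\mathbf b,\mathbf c)=\min(b_1c_2,b_2c_1).$$
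The subtracted term is zero if either site is a token. Otherwise it does not depend on the tour.

Represent a block by the sum of its vectors. Sorting within a block makes its internal contribution zero. Ordering the blocks and fixed hub sites of a round by slope minimizes all their pairwise contributions at once. So, for a given choice of early tokens, the least value of E is a constant plus $\Phi+O(1/\Lambda)$, where
$$\Phi=\sum_{\text{early tokens}}\pi+\sum_{\text{rounds}}\ \sum_{\{\mathbf b,\mathbf c\}}\mu(\mathbf b,\mathbf c).\tag{12}$$
The inner sum runs over all pairs among the blocks and fixed hub sites of the round.

By taking $\Lambda$ and then $1/\eta$ polynomially large, we obtain the following. A tour within a suitable inverse polynomial of the optimum minimizes $\Phi$ to within any prescribed inverse polynomial.

**Step 4 –** Let $\epsilon$ be a sufficiently small inverse power of R. Use a first round, one round for each instruction of type (I2), (I3) or (I4), and a last round. Between any two consecutive ones insert two *plain* rounds.

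For register i and boundary t choose a strictly increasing *scale* $f_{it}$ on $\{0,\dots,R\}$, with $f_{it}(0)=0$. The default is $f_{it}(x)=\epsilon^3x$. Create tokens $j=1,\dots,R$ of weights $f_{it}(j)-f_{it}(j-1)$. Let $J_{it}$ be the set of early tokens and $\xi_{it}$ their total weight. The set $\{1,\dots,x\}$ represents the value x. At the nonexistent boundaries 0 and T put $f=\xi=0$.

Give register i the fixed site $(1-f_{i,t-1}(R),\beta_{it})$ in round t. Its block is then
$$\mathbf b=(1-\xi_{i,t-1},\ \beta_{it}+\xi_{it}).$$
Unless stated otherwise, $\beta_{1t},\dots,\beta_{kt}$ are distinct members of $\{1,\dots,k\}$. An instruction in round t is implemented as follows.

- (I2) Take $\beta_{it}<\beta_{jt}$. Add $\epsilon g$ to the scale $f_{it}$ and $\epsilon h$ to the scale $f_{j,t-1}$.
- (I3) Take $\beta_{it}=\beta_{jt}=1$, with the other values distinct and larger. Add $\epsilon^2g$ to $f_{it}$ and $\epsilon^2h$ to $f_{jt}$.
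- (I4) Take $\beta_{it}=1$. Add the hub sites $\mathbf c^{(l)}=2\epsilon^{-1}\big(1,\ 1+\epsilon^3(l-\tfrac12)\big)$ for $l=1,\dots,2R$.

In each round except the first and last, we *lock* every register that is not being replaced. To lock register i in round t, interpolate its scales linearly and put
$$\mathbf b(s)=\big(1-f_{i,t-1}(s),\ \beta_{it}+f_{it}(s)\big),\qquad0\le s\le R.$$
Add the hub sites $\epsilon^{-3}\mathbf b(l-\tfrac12)$ for $l=1,\dots,R$. The lock is *respected* if $J_{i,t-1}=J_{it}=\{1,\dots,x\}$ for some $x\ge0$. Each register is locked on at least one side of each boundary. The choices that respect all locks therefore correspond exactly to executions.

We now evaluate the terms of (12). "Affine" means affine in the indicators of the early tokens. Pairs of hub sites contribute constants, and there are three other cases.

*A locked block and a hub site.* Let $\mathbf c$ be any fixed hub site of the round, and put $\Delta(\mathbf b)=b_2c_1-b_1c_2$. Then $\mu(\mathbf b,\mathbf c)$ is an affine function minus $\frac12|\Delta(\mathbf b)|$. We claim that it is an affine function plus a term $D\ge0$ that vanishes when the lock is respected.

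The value $\Delta(\mathbf b)$ lies between $\Delta(\mathbf b(0))$ and $\Delta(\mathbf b(R))$. If $\Delta(\mathbf b(s))$ never vanishes, the sign is constant and we take $D=0$. Otherwise let it vanish at s, and put $\phi_j=\min(1,(s-j+1)^+)$. With $w_j,w_j'$ the token weights at the two boundaries,
$$\Delta(\mathbf b)=\sum_jc_2w_j\big(1[j\in J_{i,t-1}]-\phi_j\big)+\sum_jc_1w_j'\big(1[j\in J_{it}]-\phi_j\big).\tag{13}$$
Let $\Sigma$ be the sum of the absolute values of these $2R$ terms. It is affine, because each term depends on one binary variable. Take $D=\frac12(\Sigma-|\Delta(\mathbf b)|)$. This is the smaller of the total positive part and the total negative part in (13). If the lock is respected, no two terms have opposite signs, so $D=0$.

Conversely, suppose $D<1/4$ for all R hub sites of this lock. For the l-th of them, $s=l-\frac12$, and every nonzero term of (13) has size at least $1/4$. So no two terms have opposite signs. Either both early sets contain $\{1,\dots,l\}$, or both are contained in $\{1,\dots,l-1\}$. Taking l to be the largest early token, if there is one, shows that the lock is respected.

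*Two blocks.* If $\beta_{it}<\beta_{jt}$, their term is $(\beta_{it}+\xi_{it})(1-\xi_{j,t-1})$. This is an affine function minus $\xi_{it}\xi_{j,t-1}$. For the designated pair of an (I2) round, the product is always $O(\epsilon^2)$, and in an execution it equals $\epsilon^2g(x_i)h(x_j)+O(\epsilon^3)$. Because of the plain rounds, every other such product has a factor with the default scale, and is $O(\epsilon^3)$.

For the designated pair of an (I3) round, the term is $1+\min(\xi_{it},\xi_{jt})+O(\epsilon^3)$. The minimum is always $O(\epsilon^2)$. In an execution it equals $\epsilon^2\min(g(x_i),h(x_j))+O(\epsilon^3)$.

*An unlocked block and a hub site.* This occurs only in an (I4) round, where the unlocked block has slope near 1. The sites of the locks have slope at least 2, so they contribute affine terms. For the remaining sites use $\mu=b_2c_1-\Delta^+$. With $x=|J_{i,t-1}|$ and $x'=|J_{it}|$, their total is an affine function plus
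$$-2\epsilon^2\sum_{l=1}^{2R}\big(x+x'-l+\tfrac12\big)^++O(\epsilon^3)=-\epsilon^2(x+x')^2+O(\epsilon^3).$$

Choose the prices to cancel the linear parts of all these affine functions. For each instruction (I1), add $\epsilon^2(g(j)-g(j-1))$ to the price of token j of its register, at a boundary matching its place in the program. Then
$$\Phi=\text{constant}+\sum D+\Gamma,$$
where $\Gamma=O(\epsilon^2)$ for every choice of early tokens. For an execution, $\sum D=0$ and $\Gamma=\epsilon^2\cdot(\text{its cost})+O(\epsilon^3)$. For any other choice, $\sum D\ge1/4$. The hidden factors do not depend on $\epsilon$. So, for small $\epsilon$, any choice within $\epsilon^2/2$ of the minimum of $\Phi$ is an execution of least cost.

Finally we check the cost of the reduction. There are $n=R\,\mathrm{poly}(\nu)$ sites. For each hub site and locked block, s is found by binary search. The resulting contribution to the price of token j is its weight times a factor. This factor takes one value where $\phi_j=1$ and another where $\phi_j=0$, and at most one token is in neither case. Prefix sums therefore give all prices in time $R\,\mathrm{poly}(\nu)$. An error of $\epsilon^3$ in each price is harmless, so all numbers can be given $O(\log n)$ bits.

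For a suitable C depending only on m, a tour within $n^{-C}$ of the optimum thus reveals an execution of least cost, and decides the formula. We may assume $\delta\le1$. An algorithm with running time $O(n^{k-\delta})$ would decide q-SAT in time $2^{(1-\delta/k)\nu}\mathrm{poly}(\nu)$ for every q, contradicting SETH. Q.E.D.

## 4 Conclusion

For a fixed number m of subnetworks satisfying Assumption 1, an optimal tour can be found with $O(n^{m-1}\log n)$ arithmetic operations. For two subnetworks this matches the cost of sorting. For three or more, $m-1$ is the exact exponent under SETH for computing tours to inverse polynomial accuracy from data of logarithmic length. We have not tried to optimize the dependence of the constants on m, and we do not know whether the logarithmic factor can be removed when $m\ge3$.
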